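# A Factor-Two Barrier for Debiasing CVaR under Homogeneous Log-Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to repair an inaccurate plug-in model when minimising Conditional Value at Risk (CVaR) at a small tail level $\beta$. The dimension $d\ge2$ is fixed, the density is proportional to $e^{-\varphi}$, and both $\varphi$ and the loss are homogeneous of degree one. Apart from continuity, the only further information about $\varphi$ is a pilot model that is correct within a factor $\kappa$. Given $\beta^{-s}$ samples, $0<s<1$, we find the exact limiting factor within which the optimal value can be located in the worst case. It is given by an elliptic integral when $\kappa<2$, and equals $1+(\kappa-1)(1-s)$ when $\kappa\ge2$. Vanishing error is possible above an explicit exponent $\gamma(\kappa)$ and impossible below it. This exponent is smaller than that of sample average approximation if and only if $\kappa<2$. If the density may also be perturbed by a bounded factor, the answer is $1+(\kappa-1)(1-s)$ for every $\kappa>1$.

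**Keywords:** Tail risks; Conditional Value at Risk; Debiased Learning; Minimax Sample Complexity; Potential Theory

## 1. Problem Introduction

This work asks how wrong a plug-in model can be before debiasing it stops saving data. Let $\ell(X,\theta)$ be the loss of a decision $\theta\in\Theta$. Write $v_\beta(\theta)$ for its $(1-\beta)$-quantile and $\Psi(t,\theta)=E(\ell(X,\theta)-t)^+$. By Rockafellar & Uryasev (2000), the CVaR and its optimal value are

$$C_\beta(\theta)=\min_{t\in\mathbb R}\big[t+\beta^{-1}\Psi(t,\theta)\big],\qquad c_\beta=\min_{\theta\in\Theta}C_\beta(\theta),\tag{1}$$

and $t=v_\beta(\theta)$ attains the first minimum. Sample average approximation (SAA) of (1) needs at least of order $\beta^{-1}$ observations.

The paper *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning* (henceforth DL) proposes a remedy for asymptotically homogeneous log-densities, a structure also used by Deo & Murthy (2021). It fits a homogeneous shape and corrects the plug-in value with a projected influence function. It reports that fewer than any power of $\beta^{-1}$ samples suffice when the fitted shape converges faster than $n^{-1/4}$. A fitted shape need not converge at all, however. It may come from a misspecified family, or from an earlier period. If it is off by ten percent, what can the best possible correction achieve?

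Higher-order orthogonalisation (Mackey *et al.* (2018), Bonhomme *et al.* (2024)) weakens the $n^{-1/4}$ condition, but still concerns a shrinking pilot error. The structure-agnostic framework of Balakrishnan *et al.* (2023), which we adopt, assumes only that the truth is near a pilot. In our problem the pilot error stays fixed while the event of interest becomes rare.

The closest results in method concern mixtures and analytic continuation. Polyanskiy & Wu (2019), extending Donoho & Liu (1991), characterise the minimax risk for linear functionals of a mixture by a modulus of continuity, which they evaluate in examples by complex analysis. Brown & Grabovsky (2024) find the exact error exponent for extrapolating a completely monotone function from an interval under deterministic noise. These results measure the error against a fixed scale. For CVaR it must be compared with a vanishing tail probability whose order is itself unknown.

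We show that this leads to a weighted approximation problem with an explicit solution. One extremal measure yields both the optimal estimator and the least favourable distributions. The tools are those of weighted potential theory (Saff & Totik (1997), Pritsker & Varga (1997)); see Magnus & Meinguet (2024) for elliptic integrals in a related approximation problem. To our knowledge, the resulting trade-off between pilot quality, sample size and accuracy is new, as is the threshold $\kappa=2$.

## 2. Model Assumptions and Methodology

Fix $d\ge2$. A *shape* is a continuous function $\varphi$ on $\mathbb R^d$, positive away from the origin, with $\varphi(yx)=y\varphi(x)$ for $y\ge0$. Let $P_\varphi$ have density proportional to $e^{-\varphi}$. We are given a pilot shape $\varphi_0$ and a number $\kappa>1$.

**Assumption 1.** The data are i.i.d. from a member of
$$\mathcal P_\kappa=\{P_\varphi:\ \varphi\text{ is a shape and }\varphi_0/\kappa\le\varphi\le\varphi_0\}.$$

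Any two-sided multiplicative bound takes this form after rescaling the pilot. No modulus of continuity is imposed on $\varphi$, and our lower bounds depend on this.

**Assumption 2.** The set $\Theta$ is a compact subset of a Euclidean space. The loss is continuous, and $\ell(yx,\theta)=y\ell(x,\theta)$ for $y\ge0$. For some constant $K$, $|\ell(x,\theta)-\ell(x,\theta')|\le K\|x\|\|\theta-\theta'\|$. Finally, $W(\theta):=\max\{\ell(u,\theta):\varphi_0(u)=1\}>0$ for every $\theta$.

The portfolio loss $\theta^\intercal x$ qualifies whenever $0\notin\Theta$. Throughout,
$$a=1/\kappa,\qquad k=2a-1,\qquad L=\log(1/\beta),\qquad n=\lceil\beta^{-s}\rceil,$$
with $s\in(0,1)$ fixed and $\beta\to0$. The letter $K$ denotes constants independent of $\beta$ and of the unknown distribution. Estimators may be randomised.

Put $R=\varphi_0(X)$ and $U=X/R$. Let $\nu$ be the law of $U$ under $P_{\varphi_0}$. It is nonatomic and has full support on $S=\{\varphi_0=1\}$. Under $P_\varphi$, the law of $(R,U)$ is proportional to $y^{d-1}e^{-\varphi(u)y}\,dy\,\nu(du)$. Hence, with $\Lambda=\varphi(U)$,

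$$\Lambda\in[a,1],\qquad R\mid(U,\Lambda)\sim\mathrm{Gamma}(d,\text{rate }\Lambda),\qquad \mathrm{Law}(U)\ge a^d\nu.\tag{2}$$

Write $w=\ell(U,\theta)$ and $H(t,\theta)=E[e^{-\Lambda t/w};\,w>0]$ for $t\ge0$. Define $t_\beta(\theta)$ by $H(t_\beta(\theta),\theta)=\beta$. We often omit the argument $\theta$.

**Lemma 2.1.** *Suppose Assumption 2 holds. Uniformly over $\theta$ and over laws $P$ satisfying (2) for some random variable $\Lambda$,*
$$(1-o(1))WL\le t_\beta\le\kappa WL,\qquad t_\beta\le v_\beta\le C_\beta\le(1+o(1))t_\beta,$$
*and $C_\beta$ is $KL$-Lipschitz in $\theta$. If $M^{-1}\le dQ/dP\le M$ for a fixed $M$, the CVaR under $Q$ is also $(1+o(1))t_\beta$ and $KL$-Lipschitz.*

To estimate $H$, draw an independent $V\sim\mathrm{Beta}(1,d-1)$ and set $Y=RV$. Given $(U,\Lambda)$, the variable $Y$ is exponential with rate $\Lambda$. Write $E_\lambda$ for expectation at rate $\lambda$. We need a statistic of small variance whose mean tracks $e^{-\lambda T}$ for *every* $\lambda\in[a,1]$.

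The simplest candidate counts exceedances of a lower threshold. For $\alpha\in(0,1)$,

$$g_T(y)=e^{-\alpha T}\mathbf 1\{y>(1-\alpha)T\}\quad\text{has mean}\quad b_T(\lambda):=e^{-\alpha T-\lambda(1-\alpha)T}.\tag{3}$$

To improve on (3), we let $g_T$ oscillate. If $E_1g^2<\infty$, then $E_\lambda g$ is analytic in the variable $z=2\lambda-1$ on the half-plane $\Re z>0$. The possible rates correspond to the interval $[k,1]$, which lies inside this half-plane exactly when $\kappa<2$. This is the origin of the threshold.

## 3. Key Results and Implementation

For $q\in[0,1]$ and $z\ge0$, define
$$h_q(z)=\int_{\min(z,q)}^q\sqrt{\frac{q^2-x^2}{1-x^2}}\,dx,\qquad J(q)=h_q(0).$$
The function $J$ is an increasing bijection of $[0,1]$. Substituting $x=q\sin\phi$ gives $J(q)=\mathbf E(q)-(1-q^2)\mathbf K(q)$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of modulus $q$. Set $\bar\rho(\kappa,s)=1+(\kappa-1)(1-s)$ and

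$$\rho(\kappa,s)=\begin{cases}1+\dfrac\kappa2\,h_q(k),\ \text{ where }J(q)=1-s,&\kappa<2,\\[2mm] \bar\rho(\kappa,s),&\kappa\ge2,\end{cases}\qquad\quad \gamma(\kappa)=1-J(k^+).\tag{4}$$

Observe that $\rho(\kappa,s)>1$ exactly when $s<\gamma(\kappa)$. For $R\sim\mathrm{Gamma}(d,\lambda)$, let
$$m_T(\lambda):=E(R-T)^+=\lambda^{-1}e^{-\lambda T}\sum_{j=0}^{d-1}(d-j)\frac{(\lambda T)^j}{j!}.$$

**Proposition 3.1.** *In each case below there are $\alpha\in(1-s,1)$ and functions $g_T$ for which the bounds hold for all large $T$ and all $\lambda\in[a,1]$.*

*(a) If $r>\rho(\kappa,s)$:*
$$e^{-r\lambda T}\le E_\lambda g_T\le e^{-\lambda T},\qquad E_\lambda g_T^2\le e^{-\alpha T}E_\lambda g_T.$$

*(b) If $s>\gamma(\kappa)$, for some $\xi>0$:*
$$|E_\lambda g_T-m_T(\lambda)|\le e^{-\xi T}m_T(\lambda),\qquad E_\lambda g_T^2\le e^{-\alpha T}m_T(\lambda).$$

For $\kappa<2$, these functions are truncated exponential polynomials that can be computed before seeing the data. With $w_i=\ell(U_i,\theta)$, the functions from (a) and (b) respectively give the estimators

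$$\hat H(t,\theta)=\frac1n\sum_{i:w_i>0}g_{t/w_i}(Y_i),\qquad \hat\Psi(t,\theta)=\frac1n\sum_{i:w_i>0}w_i\,g_{t/w_i}(Y_i).\tag{5}$$

The first procedure minimises over $\theta$ the point at which $\hat H$ falls to $\beta$. The second substitutes $\hat\Psi$ into (1). Both search a grid whose size is polynomial in $L$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $r>\rho(\kappa,s)$, there are estimators $\hat c,\hat\theta$ such that*
$$\inf_{P\in\mathcal P_\kappa}P\big(\hat c\le c_\beta\le C_\beta(\hat\theta)\le r\hat c\big)\to1.$$

*(b) If $1\le r<\rho(\kappa,s)$, every estimator $\hat c$ satisfies*
$$\limsup_{\beta\to0}\ \inf_{P\in\mathcal P_\kappa}P(\hat c\le c_\beta\le r\hat c)\le1/2.$$

*(c) Let $\varphi_0$ be even, $\Theta=\{-1,1\}$ and $\ell(x,\theta)=\theta x_1$. If $1\le r<\rho(\kappa,s)$, the bound in (b) also holds for the event $\{C_\beta(\hat\theta)\le rc_\beta\}$, for every decision rule $\hat\theta$.*

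Thus $\rho$ is sharp for the optimal value under every admissible loss, and for the decision in the worst case over losses. Above the exponent $\gamma$, even the absolute error vanishes, although $c_\beta$ grows like $L$.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. If $s>\gamma(\kappa)$, there are estimators with*
$$\inf_{P\in\mathcal P_\kappa}P\big(|\hat c-c_\beta|+C_\beta(\hat\theta)-c_\beta\le K/L\big)\to1.$$
*If $s<\gamma(\kappa)$, no estimator satisfies $\hat c/c_\beta\to1$ in probability uniformly over $\mathcal P_\kappa$. In particular, some $s<1$ suffices if and only if $\kappa<2$.*

The standard expansions of $\mathbf K$ and $\mathbf E$ give $\gamma(1+\delta)\sim\delta\log(1/\delta)$ as $\delta\downarrow0$. Since $\gamma(1+)=0$, the sample-size conclusion of DL needs no convergence rate for the pilot when homogeneity is exact.

**Corollary 3.4.** *Fix a shape $\varphi$ and suppose Assumption 2 holds. Let $\hat\varphi_\beta$ be shapes, independent of the sample, with $\sup_{x\ne0}|\hat\varphi_\beta(x)/\varphi(x)-1|\to0$ in probability. For every $s\in(0,1)$, there are estimators using $\hat\varphi_\beta$ and $\lceil\beta^{-s}\rceil$ samples from $P_\varphi$ whose absolute error and regret tend to zero in probability.*

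For a fixed pilot error, exact homogeneity matters. Given $M>1$, let $\mathcal Q_{\kappa,M}$ consist of all laws $Q$ with $M^{-1}\le dQ/dP\le M$ for some $P\in\mathcal P_\kappa$. These laws all satisfy the asymptotic homogeneity assumption of DL.

**Theorem 3.5.** *Suppose Assumption 2 holds. For all $\kappa,M>1$, parts (a) and (b) of Theorem 3.2 hold over $\mathcal Q_{\kappa,M}$ with $\bar\rho$ in place of $\rho$. Hence no $s<1$ permits uniformly consistent estimation over this class.*

Counting exceedances as in (3) attains $\bar\rho$. By (7) below, $\rho<\bar\rho$ exactly when $\kappa<2$. Table 1 summarises the results.

TABLE 1. What $\beta^{-s}$ samples can achieve

| Model | Best limiting factor | Vanishing error with $s<1$ |
|---|---|---|
| Exactly homogeneous, $\kappa<2$ | $1+\frac\kappa2h_q(k)$ | Threshold at $s=1-J(2/\kappa-1)$ |
| Exactly homogeneous, $\kappa\ge2$ | $1+(\kappa-1)(1-s)$ | Impossible |
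| Bounded perturbation, $\kappa>1$ | $1+(\kappa-1)(1-s)$ | Impossible |

**Numerical Exploration:** Evaluating (4) at $\kappa=1.01,\ 1.05,\ 1.1,\ 4/3,\ 1.5$ gives $\gamma\approx0.07,\ 0.25,\ 0.41,\ 0.80,\ 0.91$. A ten percent uncertainty in the shape therefore costs about $\beta^{-0.41}$ samples. At $\kappa=4/3$ and $s=1/2$, the pilot alone locates the optimal value within a factor $1.33$. Counting exceedances improves this to $1.17$, and the optimal procedure to $1.09$. These are limiting values, not simulations.

**Conclusion:** Under Assumptions 1 and 2, formula (4) gives the exact price of an inaccurate pilot. Debiasing can remove a fixed model error with polynomially fewer samples than SAA precisely when that error is below a factor of two. We do not determine subpolynomial factors in the sample size, or whether the absolute error can vanish at $s=\gamma(\kappa)$.

## Appendix: Proofs

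### A.1. Proof of Lemma 2.1

The function $W$ is continuous, so it is bounded above and away from zero. For $\varepsilon>0$, the map $\theta\mapsto\nu\{w>W/(1+\varepsilon)\}$ is positive and lower semicontinuous, so it too is bounded away from zero. By (2), for $t,x\ge0$,

$$H(t)\ge K_\varepsilon^{-1}e^{-(1+\varepsilon)t/W},\qquad H(t+x)\le e^{-ax/W}H(t).\tag{6}$$

Hence $t_\beta$ is well defined for small $\beta$ and satisfies the stated bounds. Moreover, changing $\beta$ by a bounded factor changes $t_\beta$ by $O(1)$.

The gamma survival function $e^{-x}\sum_{j<d}x^j/j!$ lies between $e^{-x}$ and $K_\varepsilon e^{-(1-\varepsilon)x}$. Therefore
$$H(t)\le P(\ell>t)\le K_\varepsilon H((1-\varepsilon)t).$$
The first inequality gives $v_\beta\ge t_\beta$, and $C_\beta\ge v_\beta$ always holds. Integrating the second and using (6) gives $\Psi(t_\beta/(1-\varepsilon))\le K_\varepsilon\beta$. By (1), $C_\beta\le t_\beta/(1-\varepsilon)+K_\varepsilon$.

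CVaR is monotone and sublinear, and the CVaR of $\|X\|$ is $O(L)$ under both $P$ and $Q$. This gives the Lipschitz bounds. Finally, (1) implies $C^P_{M\beta}\le C^Q_\beta\le C^P_{\beta/M}$, which proves the last claim. ∎

### A.2. The extremal measure

Fix $q\in(0,1)$. The integrand defining $h_q$ decreases, so $h_q$ is convex and

$$h_q(z)\le J(q)(1-z/q)^+\le J(q)(1-z),\qquad 0\le z\le1.\tag{7}$$

The second inequality is strict for $0<z<1$. Define
$$\sigma(dx)=\frac1\pi\sqrt{\frac{x^2-q^2}{1-x^2}}\,dx\ \text{ on }[q,1],\qquad G(z)=\int\log\Big|\frac{z+x}{z-x}\Big|\,\sigma(dx).$$
For $\tau>0$, choose nodes $z_j\in[q,1]$ with $\sigma[q,z_j]=j/\tau$, for $0\le j\le\lfloor\tau\sigma[q,1]\rfloor$. Put
$$B_\tau(z)=\prod_j\frac{z-z_j}{z+z_j}.$$
This product has $O(\tau)$ factors and has modulus one on the imaginary axis.

**Lemma A.1.**

*(i) $G$ is continuous. For $\Re z\ge0$, $G(z)\le\Re z-J(q)+h_q(\Re z)$, with equality for $z\in[0,1]$.*

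*(ii) As $\tau\to\infty$, $\tau^{-1}\log|B_\tau|\to-G$ locally uniformly on $\{\Re z>0\}\setminus[q,1]$. Uniformly on $[q,1]$, $\tau^{-1}\log|B_\tau|\le-G+o(1)$.*

*(iii) $|B_\tau'(z_j)|\ge\frac12e^{-\tau G(z_j)}$ for every node.*

*Proof.* (i) The density of $\sigma$ is in $L^{3/2}$, so Hölder's inequality gives continuity. Let $\tilde G(z)=G(z)-\Re z+J(q)$. When $z^2\notin[q^2,1]$, the substitution $y=x^2$ and the Cauchy transform of the arcsine law give
$$\partial_{\Re z}\tilde G-i\,\partial_{\Im z}\tilde G=\frac1\pi\int_{q^2}^1\sqrt{\frac{y-q^2}{1-y}}\,\frac{dy}{y-z^2}-1=-\sqrt{\frac{q^2-z^2}{1-z^2}},$$
with the principal root.

Since $\tilde G(0)=J(q)$, integration gives $\tilde G=h_q$ on $[0,q]$. The root has purely imaginary boundary values on $(q,1)$, so $\tilde G=0$ there. It is positive on $(1,\infty)$, so $\tilde G\le0$ there. In the open first quadrant the root has negative imaginary part, so $\tilde G$ decreases as $\Im z$ increases. Conjugation symmetry completes the proof.

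(ii) The measures $\tau^{-1}\sum_j\delta_{z_j}$ converge weakly to $\sigma$, which gives the first claim. For the second, truncate the kernel from above at a fixed height. The truncated kernel is continuous on $[q,1]^2$, so its potentials converge uniformly. As the height grows, the limiting potentials increase to $G$, uniformly by Dini's theorem.

(iii) The function $x\mapsto\log|(z_j+x)/(z_j-x)|$ is nonnegative on $[q,1]$ and decreases as $x$ moves away from $z_j$. Its value at $z_i\ne z_j$ is therefore at most its $\sigma$-average between $z_i$ and the next node towards $z_j$. These intervals do not overlap and each has mass $1/\tau$. The sum over $i\ne j$ is thus at most $\tau G(z_j)$. The $j$th factor contributes $1/(2z_j)\ge1/2$. ∎

The next lemma converts rational functions into statistics.

**Lemma A.2.** *Let $\kappa<2$, $\alpha\in(0,1)$ and $\tau=T/2$. Let $F$ be a real rational function without poles in $\Re z\ge0$, such that $|F(iy)|\le Ae^{-\alpha\tau}/|1+iy|$ for real $y$. There is a function $g$ such that, for all $\lambda\in[a,1]$ and $z=2\lambda-1$,*
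$$|E_\lambda g-\lambda e^{-\tau}F(z)|\le KA\,b_T(\lambda),\qquad E_\lambda g^2\le KA^2e^{-\alpha T}b_T(\lambda).$$
*Here $K$ depends only on $\kappa$.*

*Proof.* Partial fractions give a real exponential polynomial $f$ with $F(z)=\int_0^\infty f(y)e^{-zy/2}dy$. By Plancherel's theorem, $\|f\|_2\le KAe^{-\alpha\tau}$. Put $y_0=(1-\alpha)T$ and
$$g(y)=e^{(y-T)/2}f(y)\mathbf 1\{y\le y_0\}.$$
Then $E_\lambda g=\lambda e^{-\tau}\int_0^{y_0}f(y)e^{-zy/2}dy$. By Cauchy–Schwarz, the omitted part is at most $k^{-1/2}\|f\|_2\,e^{-\tau-zy_0/2}\le KAb_T(\lambda)$. Also,
$$E_\lambda g^2\le e^{-T+(1-\lambda)y_0}\|f\|_2^2\le KA^2e^{-\alpha T}b_T(\lambda).\qquad∎$$

### A.3. Proof of Proposition 3.1

**(a)** The statistic (3) satisfies $g_T^2=e^{-\alpha T}g_T$ and
$$e^{-(1+\alpha(\kappa-1))\lambda T}\le b_T(\lambda)\le e^{-\lambda T}.$$
Taking $\alpha$ just above $1-s$ proves (a) whenever $r>\bar\rho$. This settles $\kappa\ge2$.

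Now let $\kappa<2$. By continuity, we can choose $\alpha>1-s$ and $\delta>0$ so that $\alpha+\delta<1$ and $q=J^{-1}(\alpha+\delta)$ satisfies
$$1+\tfrac\kappa2\big(h_q(k)+2\delta\big)<r.$$
Put $\tau=T/2$ and $B(z)=B_{\tau/2}(z+i\eta)B_{\tau/2}(z-i\eta)$. This is a real rational function, positive on the real axis and of modulus one on the imaginary axis. By Lemma A.1(i) and (ii), for a small fixed $\eta>0$ and all large $T$,
$$|\tau^{-1}\log B(z)+G(z)|\le k\delta/2\qquad\text{on }[k,1].$$

Apply Lemma A.2 with $A=e^{-2\delta\tau}$ and $F(z)=Ae^{-\alpha\tau}B(z)/(1+z)$. The main term is
$$\lambda e^{-\tau}F(z)=\tfrac12A\exp\{-\lambda T+\tau(\delta-h_q(z)+\epsilon_z)\},\qquad|\epsilon_z|\le k\delta/2.$$
Since $b_T(\lambda)=e^{-\lambda T-\alpha\tau(1-z)}$, inequality (7) shows that this is at least $\frac12e^{k\delta\tau/2}Ab_T(\lambda)$.

Consequently $E_\lambda g_T$ is $1+o(1)$ times the main term, and $E_\lambda g_T^2\le e^{-\alpha T}E_\lambda g_T$ for large $T$. Furthermore,
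$$e^{-\lambda T-\tau(h_q(k)+2\delta)}\le E_\lambda g_T\le e^{-\lambda T}.$$
As $\tau\le\kappa\lambda T/2$, this proves (a).

**(b)** Here $\kappa<2$. Take $q=k$ and $\tau=T/2$, and write $D(x)=\log\frac{1+x}{1-x}$. Choose $\alpha$ and $\varepsilon>0$ with
$$1-s<\alpha<J(k)-\varepsilon D(k).$$
Since $h_k(p)=O((k-p)^{3/2})$ as $p\uparrow k$, there is $p\in(0,k)$ with
$$3\delta:=\varepsilon\big(D(k)-D(p)\big)-h_k(p)>0.$$
Let $\Gamma$ be the circle with diameter $[p,1/p]$. It surrounds $[k,1]$, and $|(\zeta-1)/(\zeta+1)|=e^{-D(p)}$ on it. With $\lambda=(1+z)/2$, set
$$B(z)=B_\tau(z)\Big(\frac{z-1}{z+1}\Big)^{\lceil\varepsilon\tau\rceil},\qquad \psi(z)=\frac{e^\tau m_T(\lambda)}{\lambda}.$$
On $\Gamma$ we have $|\psi(\zeta)|\le e^{-\tau\Re\zeta+o(\tau)}$. Lemma A.1 therefore gives, for large $T$ and $z\in[k,1]$,

$$\max_\Gamma|\psi/B|\le e^{-\tau(J(k)-\varepsilon D(k)+2\delta)},\qquad |B(z)|\le e^{-\tau(z-J(k)+\varepsilon D(k)-\delta)}.\tag{8}$$

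Consider the Hermite interpolant
$$F(z)=\frac1{2\pi i}\oint_\Gamma\psi(\zeta)\Big(1-\frac{B(z)}{B(\zeta)}\Big)\frac{d\zeta}{\zeta-z}.$$
It is a real rational function whose poles are among those of $B$. Write $I(z)=\frac1{2\pi i}\oint_\Gamma\frac{\psi(\zeta)\,d\zeta}{B(\zeta)(\zeta-z)}$. Cauchy's formula gives $F=\psi-BI$ inside $\Gamma$ and $F=-BI$ outside.

By (8), $|F(z)-\psi(z)|\le Ke^{-\tau(z+\delta)}$ on $[k,1]$, and the hypothesis of Lemma A.2 holds with $A=Ke^{-\delta\tau}$. Since $b_T(\lambda)\le e^{-\lambda T}\le m_T(\lambda)$, that lemma proves (b) with $\xi=\delta/4$.

Both constructions are jointly measurable in $(T,y)$, so the estimators (5) are well defined. ∎

### A.4. Upper bounds

Given $\alpha>1-s$, choose $\varepsilon>0$ with $\delta:=\alpha(1-\varepsilon)+s-1>0$. Let $\theta$ range over a minimal $L^{-2}$-net of $\Theta$. For each such $\theta$, let $t$ run from $(1-\varepsilon)WL$ to $2\kappa WL$ in steps of $1/L$.

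This grid has $L^{O(1)}$ points, and every index $T=t/w_i$ in (5) is at least $(1-\varepsilon)L$. By Lemma 2.1, restricting $\theta$ to the net changes $c_\beta$ by $O(1/L)$.

*Proof of Theorem 3.2(a).* Use Proposition 3.1(a) with some $r'\in(\rho,r)$. The mean $\bar H$ of $\hat H$ satisfies
$$H(r't)\le\bar H(t)\le H(t),\qquad \operatorname{Var}\hat H\le\beta^{\alpha(1-\varepsilon)}\bar H/n\le\beta^{1+\delta}\bar H.$$
Chebyshev's inequality and a union bound show that $|\hat H-\bar H|\le(\bar H+\beta)/4$ on the whole grid, with probability at least $1-L^{O(1)}\beta^\delta$. Work on this event.

Let $\hat t(\theta)$ be the first grid point with $\hat H\le\beta$. It exists because $H=O(\beta^2)$ at the last point. At $\hat t$ we have $H(r'\hat t)\le2\beta$, so $t_\beta\le r'\hat t+O(1)$ by (6).

If $\hat t$ is the smallest point of the grid, then $\hat t\le t_\beta$ by Lemma 2.1. Otherwise $H(\hat t-1/L)\ge\beta/2$, so $\hat t\le t_\beta+O(1)$. In either case Lemma 2.1 yields
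$$(1-o(1))\hat t(\theta)\le C_\beta(\theta)\le(r'+o(1))\hat t(\theta).$$
Take $\hat\theta$ to minimise $\hat t$, and set $\hat c=\sqrt{r'/r}\;\hat t(\hat\theta)$. ∎

*Upper bound in Theorem 3.5.* Use (3), which is nonnegative and satisfies $g_T^2=e^{-\alpha T}g_T$ pointwise. Under $Q$ the variance bound is unchanged, and $M^{-1}H(r't)\le\bar H(t)\le MH(t)$. These factors affect only the $O(1)$ terms in the preceding proof. ∎

*Upper bound in Theorem 3.3.* By Proposition 3.1(b), $\hat\Psi$ has bias at most $\beta^{\xi(1-\varepsilon)}\Psi$ and variance at most $K\beta^{1+\delta}\Psi$. With probability tending uniformly to one, $|\hat\Psi-\Psi|\le L^{-2}(\Psi+\beta)$ on the grid. Thus $f=t+\Psi/\beta$ and $\hat f=t+\hat\Psi/\beta$ satisfy
$$|\hat f-f|\le L^{-2}(f+1).$$

By Lemma 2.1, $v_\beta(\theta)$ lies within the range of the grid. Also $f(t+x,\theta)\le f(t,\theta)+x$ for $x\ge0$. The grid minimum of $f$ is therefore $c_\beta+O(1/L)$, and $c_\beta=O(L)$.

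Let $(\hat t,\hat\theta)$ minimise $\hat f$ on the grid, with value $\hat c$. The preceding bounds give $\hat c=c_\beta+O(1/L)$ and $C_\beta(\hat\theta)\le f(\hat t,\hat\theta)\le c_\beta+O(1/L)$. ∎

*Proof of Corollary 3.4.* Choose $\kappa>1$ with $\gamma(\kappa)<s$, and use the pilot $\varphi_0=\sqrt\kappa\,\hat\varphi_\beta$. With probability tending to one, $\varphi\le\varphi_0\le\kappa\varphi$.

The preceding proof is uniform over such pilots. Indeed, $H$ does not depend on the pilot, because $\Lambda/w=\varphi(X)/\ell(X,\theta)$. Also $W_\varphi/\kappa\le W\le W_\varphi$, where $W_\varphi$ is the value of $W$ for the pilot $\varphi$. Lemma 2.1 therefore holds uniformly, and no other constant depends on the pilot. ∎

### A.5. Lower bounds

We first construct two indistinguishable mixtures. The case $\kappa\ge2$ is a sparse-mixture calculation of the kind in Donoho & Jin (2004).

**Lemma A.3.** *Let $1<r<\rho(\kappa,s)$. For small $\beta$ there are finitely supported probability measures $\mu_0,\mu_1$ on $[a,1]$ such that, with $p_j(y)=\int e^{-\lambda y}\mu_j(d\lambda)$,*

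$$p_0(L)\le2\beta,\qquad\mu_1\{a\}\ge\beta^{1-ar},\qquad\int_0^\infty(\sqrt{p_1}-\sqrt{p_0})^2y^{d-1}dy=o(\beta^s).\tag{9}$$

*Proof.* Suppose $\kappa\ge2$. Choose $\alpha\in(0,1-s)$ with $1+\alpha(\kappa-1)>r$, and put

$$y_0=(1-\alpha)L,\qquad m=L^{-1}e^{-(1-a)y_0},\qquad\mu_0=\delta_1,\qquad\mu_1=(1-m)\delta_1+m\delta_a.\tag{10}$$

The first claim is immediate, and the second holds because $(1-a)(1-\alpha)<1-ar$. For the third,
$$(\sqrt{p_1}-\sqrt{p_0})^2\le\min\{m^2e^{(1-2a)y},\,me^{-ay}\}.$$
Use the first bound below $y_0$ and the second above it. Since $a\le1/2$, the integral is $O(L^de^{-y_0})=o(\beta^s)$.

Now suppose $\kappa<2$. Choose $\alpha\in(0,1-s)$ and $\delta>0$ such that $q=J^{-1}(\alpha)$ satisfies $1+\frac\kappa2(h_q(k)-\delta)>r$. In particular $q>k$. With $\tau=L/2$, define
$$\Phi(z)=\frac{\pm e^{-\tau(1-\alpha+\delta)}}{(z-k)(z+1)B_\tau(z)},$$
choosing the sign so that the residue at $k$ is positive. Let $\Delta$ be the signed measure that places the residue at each pole $z\in\{k,z_0,z_1,\dots\}$ on the point $(1+z)/2$.

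By Lemma A.1(i) and (iii), the mass at $\lambda_j=(1+z_j)/2$ satisfies
$$|\Delta\{\lambda_j\}|\le Ke^{-\delta\tau}e^{-(1-\lambda_j)L}.$$
By parts (i) and (ii),
$$\Delta\{a\}=e^{-\tau(1-k-h_q(k)+\delta+o(1))}\ge\beta^{1-ar}.$$
There are $O(L)$ nodes, so these estimates and (7) show that $|\Delta|$ has total mass $o(1)$.

Form $\mu_0$ from $\Delta^-$, and $\mu_1$ from $\Delta^+$, by adding the missing mass at $\lambda=1$. The measure $\Delta^-$ has no atom at $a$, so $p_0(L)\le(1+o(1))\beta$. This proves the first two claims.

Fix $\eta\in(0,k/2)$. Since $\Phi(z)=O(|z|^{-2})$ at infinity, the residue theorem gives, for $y\ge0$,
$$\int e^{-\lambda y}\Delta(d\lambda)=-\frac{e^{-y/2}}{2\pi i}\int_{\eta-i\infty}^{\eta+i\infty}\Phi(z)e^{-zy/2}dz.$$
On this line,
$$|B_\tau(z)|\ge\prod_j\frac{z_j-\eta}{z_j+\eta}\ge e^{-\delta\tau}$$
if $\eta$ is small enough. The transform of $\Delta$ is therefore bounded in modulus by $Ke^{-\tau(1-\alpha)}e^{-(1+\eta)y/2}$.

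The difference $p_1-p_0$ equals this transform minus $e^{-y}$ times its value at zero, so it obeys the same bound. Since $p_0\ge e^{-y}$, the integral in (9) is at most
$$\int_0^\infty(p_1-p_0)^2e^yy^{d-1}dy\le K\beta^{1-\alpha}=o(\beta^s).\qquad∎$$

These mixtures do not have homogeneous log-densities. However, a rapidly varying shape imitates a mixture, in the spirit of Robins & Ritov (1997).

**Lemma A.4.** *Fix $n$ and $\beta$. Let $u\mapsto\mu_u$ be a Borel map on $S$ with finitely many values, each a finitely supported probability measure on $[a,1]$. Let $\bar P$ be the law proportional to*
$$y^{d-1}\int e^{-\lambda y}\mu_u(d\lambda)\,dy\,\nu(du).$$
*There are random $P_N\in\mathcal P_\kappa$ such that, as $N\to\infty$, $E[P_N^{\otimes n}]\to\bar P^{\otimes n}$ in total variation and $\sup_\theta|C_\beta^{P_N}(\theta)-C_\beta^{\bar P}(\theta)|\to0$ in probability.*

*Proof.* Partition $S$ into finitely many Borel cells of $\nu$-mass at most $1/N$, on each of which $\mu_u$ is constant. Choose compact subsets of the cells with total mass at least $1-1/N$. Assign to each compact set an independent value drawn from its $\mu_u$. Tietze's theorem extends each of the finitely many possible assignments to a continuous map $\varphi_N:S\to[a,1]$. Extend it homogeneously and put $P_N=P_{\varphi_N}$.

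For any bounded Borel function $F$, the integral $\int F(u,\varphi_N(u))\,\nu(du)$ converges in probability to $\iint F(u,\lambda)\,\mu_u(d\lambda)\nu(du)$, since its bias and variance are $O(1/N)$.

In particular, the normalising constants $Z_N=(d-1)!\int\varphi_N^{-d}d\nu$ converge to the constant $\bar Z$ of $\bar P$. Likewise $\Psi(t,\theta)$ converges for every $(t,\theta)$. For fixed $\beta$, the objectives in (1) are uniformly Lipschitz and uniformly coercive in $t$. This gives the convergence of CVaR.

With respect to $\prod_i y_i^{d-1}dy_i\,\nu(du_i)$, the sample has density $Z_N^{-n}\prod_ie^{-\varphi_N(u_i)y_i}$. Replacing $Z_N$ by $\bar Z$ has expected $L^1$ cost $E|1-(Z_N/\bar Z)^n|\to0$.

After this replacement, the expected density equals that of $\bar P^{\otimes n}$ whenever the $u_i$ lie in distinct compact sets. The remaining directions have $\nu^{\otimes n}$-measure at most $n^2/N$. Both densities are bounded by $\bar Z^{-n}\prod_ie^{-ay_i}$, so these directions contribute $o(1)$. ∎

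*Proof of Theorem 3.2(b).* Apply Lemma A.3 with some $r'\in(r,\rho)$. Let $\bar P_j$ be the law in Lemma A.4 with $\mu_u\equiv\mu_j$.

The functions $\sqrt{p_j}$ have norm at least one in $L^2(y^{d-1}dy\,\nu(du))$, so normalising them at most doubles their distance. By (9), the squared Hellinger distance between $\bar P_0$ and $\bar P_1$ is $o(1/n)$. The total variation distance between their $n$-fold products therefore tends to zero.

Both laws satisfy (2), with $(U,\Lambda)$ distributed in proportion to $\lambda^{-d}\mu_j(d\lambda)\nu(du)$. Under $\bar P_0$ we have $H(WL)\le a^{-d}p_0(L)\le K\beta$. Under $\bar P_1$, the argument for (6) gives
$$H(t)\ge K_\varepsilon^{-1}\beta^{1-ar'}e^{-a(1+\varepsilon)t/W}.$$
By Lemma 2.1, uniformly in $\theta$,

$$C_\beta^{\bar P_0}(\theta)\le(1+o(1))W(\theta)L,\qquad C_\beta^{\bar P_1}(\theta)\ge(r'-o(1))W(\theta)L.\tag{11}$$

Now apply Lemma A.4 with $N=N(\beta)$ large enough. We obtain two priors on $\mathcal P_\kappa$ under which the respective bounds in (11) hold with probability $1-o(1)$, and whose sample distributions are $o(1)$ apart in total variation.

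Write $W_*=\min_\Theta W$. On these events, success requires $\hat c\le(1+o(1))W_*L$ under the first prior and $\hat c\ge(r'/r-o(1))W_*L$ under the second. The requirements are incompatible, so the two average success probabilities sum to at most $1+o(1)$. ∎

*Proof of Theorem 3.2(c).* Let $\mu_u=\mu_0$ on $\{u_1>0\}$ and $\mu_u=\mu_1$ elsewhere. For the second hypothesis, exchange $\mu_0$ and $\mu_1$. The Hellinger bound is unchanged.

The quantity $H(t,\theta)$ involves only directions with $\theta u_1>0$, and $W(1)=W(-1)$. Hence one action satisfies the first bound in (11) and the other satisfies the second, with the roles exchanged between the hypotheses. Apply Lemma A.4 as before. A decision within a factor $r<r'$ of optimal identifies the hypothesis, so the two average success probabilities again sum to at most $1+o(1)$. ∎

*Lower bound in Theorem 3.3.* If $s<\gamma(\kappa)$, choose $r\in(1,\rho)$. If $\hat c/c_\beta\to1$ uniformly in probability, then $\hat c/\sqrt r$ contradicts Theorem 3.2(b). ∎

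*Lower bound in Theorem 3.5.* For any $\kappa>1$, use (10) with $1+\alpha(\kappa-1)>r'$, where $r<r'<\bar\rho$ and $\alpha<1-s$. Define $\tilde p=p_1$ on $[0,y_0]$ and $\tilde p(y)=e^{-y}$ beyond $y_0$. Then $1\le e^y\tilde p(y)\le1+1/L$.

The law $Q_0$ with density proportional to $\tilde p(\varphi_0(x))$ therefore belongs to $\mathcal Q_{\kappa,M}$ for small $\beta$. By Lemma 2.1, it satisfies the first bound in (11), while $\bar P_1$ satisfies the second. Moreover,
$$\int_0^\infty|p_1-\tilde p|\,y^{d-1}dy=O(L^de^{-y_0})=o(1/n).$$
The proof of Theorem 3.2(b) now applies with the point mass at $Q_0$ as the first prior. ∎

## References

Balakrishnan, Sivaraman, Kennedy, Edward H., & Wasserman, Larry. 2023. The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116.*

Bonhomme, Stéphane, Jochmans, Koen, & Weidner, Martin. 2024. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. *arXiv:2412.10304.*

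Brown, Henry J., & Grabovsky, Yury. 2024. On feasibility of extrapolation of completely monotone functions. *arXiv:2401.15178.*

Deo, Anand, & Murthy, Karthyek. 2021. Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers. *arXiv:2102.07060.*

[DL] *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning.* Manuscript.

Donoho, David, & Jin, Jiashun. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, **32**(3), 962–994.

Donoho, David L., & Liu, Richard C. 1991. Geometrizing rates of convergence, II. *Annals of Statistics*, **19**(2), 633–667.

Mackey, Lester, Syrgkanis, Vasilis, & Zadik, Ilias. 2018. Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning.*

Magnus, Alphonse P., & Meinguet, Jean. 2024. Strong asymptotics of the best rational approximation to the exponential function on a bounded interval. *Sbornik: Mathematics*, **215**(12), 1666–1719.

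Polyanskiy, Yury, & Wu, Yihong. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616.*

Pritsker, Igor E., & Varga, Richard S. 1997. The Szegő curve, zero distribution and weighted approximation. *Transactions of the American Mathematical Society*, **349**(10), 4085–4105.

Robins, James M., & Ritov, Ya'acov. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, **16**, 285–319.

Rockafellar, R. Tyrrell, & Uryasev, Stanislav. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk*, **2**, 21–42.

Saff, Edward B., & Totik, Vilmos. 1997. *Logarithmic Potentials with External Fields.* Springer.
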